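\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ks}{{\mathcal{K}^*}}
\newcommand{\Ksc}{(\mathcal{K}^*)^\circ}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}

\title{Two-sided dual certificates of cone membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ and $H$ be the gradient and Hessian of a logarithmically homogeneous self-concordant barrier with parameter $\nu$ for the dual of a cone $\K$. Lee, Papp and Varga certify membership in $\K$ using the fact that $H+gg^\T$ maps $\Ks$ into $\K$. The rank-one term can be dropped for hyperbolic barriers; for other barriers it restricts the certificates to a tolerance of order $1/\nu$. We determine how far this term can be reduced. In general its best coefficient is $1-2/\nu$. For the standard barriers of exponential, power, relative entropy and quantum relative entropy cones, and of their products and preimages, the dependence on $\nu$ disappears: $b\in\K$ whenever $H(y)^{-1}b$ lies between $\frac12y$ and $\frac32y$ in the order of $\Ks$. The resulting cones of certificates contain balls of radius $\Omega(\nu^{-1/4})$ in the order norm, compared with $\nu^{-1/2}$ for the Dikin ellipsoid test, and this exponent is optimal. Finally, we construct cones in $\R^m$ on which every barrier with polynomially bounded parameter needs a correction of order $m/\ln^2m$. The results apply in particular to SONC and SAGE nonnegativity certificates.
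\end{abstract}

\section{Introduction}

Let $\K\subset\R^m$, $m\ge2$, be a proper convex cone, and suppose we wish to prove that a given vector $b$ belongs to it. Assume that the dual cone $\Ks$ has a computable logarithmically homogeneous self-concordant barrier $f$ with parameter $\nu$ (a $\nu$-LHSCB), with gradient $g$ and Hessian $H$. Lee, Papp and Varga \cite[Thm.~2.1]{LPV} show that
\begin{equation}\label{eq:B}
B(y)z\in\K\quad\text{for all }y\in\Ksc,\ z\in\Ks,\qquad\text{where } B(y)=H(y)+g(y)g(y)^\T .
\end{equation}
Hence any $y$ with $B(y)^{-1}b\in\Ks$, called a \emph{B-certificate}, proves that $b\in\K$. The B-certificates of an interior point form a full-dimensional cone \cite[Thm.~2.5]{LPV}, so they can be found numerically. For hyperbolic barriers the weaker condition $H(y)^{-1}b\in\Ks$, which defines an \emph{H-certificate}, is enough. It is not enough for the standard barriers of exponential and power cones \cite[Ex.~2.2]{LPV}.

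The two schemes are far apart quantitatively. The guaranteed Dikin radius is $1$ for H-certificates and $1/(2(\nu+1))$ for B-certificates \cite[Sec.~4]{LPV}. For SONC polynomials, $\nu$ grows with the number of circuits, so the loss can be very large.

Our main result, Theorem~\ref{thm:main}, strengthens \eqref{eq:B} in two ways. The vector $B(y)z$ is obtained from $H(y)z$ by adding $-g(y)\in\K$ with the coefficient $-g(y)^\T z$, which plays the role of the trace of $z$ relative to $y$. For every LHSCB, this coefficient can be multiplied by $1-2/\nu$. For a large class that we call \emph{composite barriers}, the trace can be replaced by \emph{half of the largest eigenvalue}. Both constants are optimal. The second statement gives a certificate that is checked with one linear solve and two membership tests in $\Ks$, and whose tolerance depends on neither $m$ nor $\nu$.

Section~\ref{sec:recon} shows that the primal reconstruction formula of \cite{LPV} remains valid for the new certificates. Section~\ref{sec:radius} finds the exact order of the radius of their cones. Section~\ref{sec:lower} proves that some restriction on the cone is necessary: in general, a bounded correction requires a barrier parameter exponential in the dimension. Section~\ref{sec:app} verifies that the barriers used for SONC and SAGE certificates, and for quantum entropies, are composite.

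\paragraph{Relation to prior work}
H-certificates originate with Davis and Papp \cite{DP} for sums of squares. Their validity for hyperbolic barriers rests on a theorem of G\"uler \cite{Gul}. The inclusion \eqref{eq:B} also appears in Nesterov and Tun\c{c}el \cite[Remark~2]{NT}.

For nonhyperbolic barriers the stronger benchmark is the classical \emph{Dikin test}, which concludes $b\in\K$ if $t^{-1}H(y)^{-1}b$ lies in the closed unit Dikin ellipsoid at $y$ for some $t>0$. It accepts every B-certificate of a nonzero vector (Lemma~\ref{lem:compare}), so we compare with both. On a product of small cones the Dikin test can be applied factor by factor, in the spirit of the proximity measures in \cite{CKV}, but this does not help within a single large cone.

The general part of Theorem~\ref{thm:main} is a short consequence of the circular outer approximation of a cone studied by Hildebrand \cite[Sec.~3]{Hil}, and Example~\ref{ex:sharp1} joins two of his extremal functions. The dimension-free part uses the notion of compatibility due to Nesterov and Nemirovskii \cite{NN}. Hessian estimates in terms of the order norm, of the kind proved in Section~\ref{sec:radius}, come from the theory of long-step methods \cite{Gul,NN98,DTV}. For linear programs it is known that a $4$-norm governs the error of a Newton step; see, e.g., \cite{Mad}.

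\paragraph{Background: order norms and composite barriers}
We write $u\preceq v$ for $v-u\in\Ks$, and $\|u\|_y=(u^\T H(y)u)^{1/2}$. For a closed convex cone $\C$ and $y\in\C^\circ$, the \emph{order (semi)norm} is
\[
|u|_{y,\C}=\min\{t\ge0\mid ty\pm u\in\C\}.
\]
We omit $\C$ when it is $\Ks$ or is otherwise clear. For positive semidefinite matrices this is the spectral norm of $y^{-1/2}uy^{-1/2}$. If $s\ge0$ and $s|u|_y<1$, then $y+su\succeq(1-s|u|_y)y$, and therefore
\begin{equation}\label{eq:move}
|u|_{y+su}\le\frac{|u|_y}{1-s|u|_y}.
\end{equation}

We use the following known facts. For the first two items see \cite[Ch.~2]{NN} and \cite[Ch.~5]{Nes}; for the third see \cite[Sec.~6]{Gul} and \cite[Prop.~3.2]{DTV}.

\begin{proposition}\label{prop:basic}
\leavevmode
\begin{enumerate}
\item If $f$ is a $\nu$-LHSCB for $\Ks$, then $\nu\ge2$ and $-g$ is a bijection from $\Ksc$ to $\K^\circ$. Moreover $H(y)y=-g(y)$, $\|y\|_y^2=\nu$, $H(ty)=t^{-2}H(y)$, and $\|w\|_y\le-g(y)^\T w$ for $w\in\Ks$.
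\item Every self-concordant barrier $f$ for a closed convex cone $\C$ satisfies $|u|_{y,\C}^2\le D^2f(y)[u,u]$, even if its Hessian is singular.
\item Let $p$ be a hyperbolic polynomial, positive in the interior of its closed hyperbolicity cone $\Q$, and let $F=-\ln p$. For $y\in\Q^\circ$, $w,z\in\Q$, and all $u,v$,
\begin{gather*}
-DF(y)[w]\ge|w|_{y,\Q},\qquad D^2F(y)[w,z]\ge0,\\
|D^3F(y)[u,v,v]|\le2|u|_{y,\Q}\,D^2F(y)[v,v].
\end{gather*}
\end{enumerate}
\end{proposition}

Let $F$ and $\Q$ be as in the third item, and let $h:\Q^\circ\to\R$ be concave, $C^3$, and homogeneous of degree one. For $\beta\ge1$, the function $h$ is \emph{$\beta$-compatible} with $\Q$ if
\begin{equation}\label{eq:compat}
|D^3h(x)[u,u,u]|\le-3\beta\,|u|_{x,\Q}\,D^2h(x)[u,u]\qquad\text{for all }x\in\Q^\circ\text{ and all }u.
\end{equation}
In that case, if $h$ is positive somewhere,
\begin{equation}\label{eq:elem}
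-\ln h+\mu F,\qquad\mu\ge\beta^3,
\end{equation}
is a self-concordant barrier for the cone $\C=\operatorname{cl}\{x\in\Q^\circ\mid h(x)>0\}$; see \cite[Prop.~5.1.7]{NN} and \cite[Thm.~5.4.4]{Nes}.

\begin{definition}
An LHSCB for $\Ks$ is \emph{composite} if it is a finite sum of hyperbolic barriers $-\ln p$ and barriers of the form \eqref{eq:elem}, each defined on a set containing $\Ksc$. The data $p,h,\beta,\mu$ may differ from term to term.
\end{definition}

Hyperbolicity and \eqref{eq:compat} are preserved by composition with a linear map whose range meets $\Q^\circ$. Thus the usual barriers for products, intersections and linear preimages are composite whenever their ingredients are.

\section{Membership certificates with a smaller correction}

The starting point is that along directions in the cone, the second derivative of a compatible function is controlled by its first derivative.

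\begin{lemma}\label{lem:key}
Let $h,\Q,\C$ be as in \eqref{eq:elem}, and put $\gamma=3\beta-1$. Let $y\in\C^\circ$ and $q=-D^2h(y)$. For every $w\in\C$ we have $Dh(y)[w]\ge0$ and
\begin{equation}\label{eq:qw}
q[w,w]\le\gamma\,|w|_{y,\Q}\,Dh(y)[w].
\end{equation}
If both $z$ and $y-z$ belong to $\C$, then
\begin{equation}\label{eq:qz}
q[z,z]\le\gamma\min\{Dh(y)[z],\ h(y)-Dh(y)[z]\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi(t)=h(y+tw)$ is positive and concave on $[0,\infty)$, so $\varphi'\ge0$. Take $s>|w|_{y,\Q}$. Since
\[
\frac{s}{1+st}(y+tw)-w=\frac{sy-w}{1+st}\in\Q,
\]
we have $|w|_{y+tw,\Q}\le s/(1+st)$. By \eqref{eq:compat}, the function $-\varphi''(t)(1+st)^{3\beta}$ is nondecreasing. Hence
\[
\varphi'(0)\ge\int_0^\infty-\varphi''(t)\,dt\ge q[w,w]\int_0^\infty(1+st)^{-3\beta}dt=\frac{q[w,w]}{\gamma s}.
\]
Letting $s$ decrease to $|w|_{y,\Q}$ gives \eqref{eq:qw}.

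By homogeneity, $Dh(y)[y]=h(y)$ and $q[y,\cdot]=0$. Applying \eqref{eq:qw} to $z$ and to $y-z$, each of which has $|\cdot|_{y,\Q}\le1$, yields \eqref{eq:qz}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a $\nu$-LHSCB for $\Ks$. For all $y\in\Ksc$ and $z\in\Ks$,
\begin{equation}\label{eq:theta}
\Big(H(y)+\Big(1-\frac2\nu\Big)g(y)g(y)^\T\Big)z\in\K,
\end{equation}
and, with $\kappa=\nu/2-1$,
\begin{equation}\label{eq:kappa}
H(y)z-\kappa\,|z|_y\,g(y)\in\K .
\end{equation}
If $f$ is composite, then \eqref{eq:kappa} holds with $\kappa=1/2$. If, in addition, each of its terms \eqref{eq:elem} has $\mu\ge\beta^3/\eps$, then \eqref{eq:kappa} holds with $\kappa=\eps$.
\end{theorem}

Since $-g(y)\in\K$ and $|z|_y\le\|z\|_y\le-g(y)^\T z$, the inclusion \eqref{eq:B} follows from \eqref{eq:theta}, and also from \eqref{eq:kappa} with any $\kappa\le1$.

\begin{proof}
By duality and scaling of $z$, \eqref{eq:kappa} is equivalent to
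\begin{equation}\label{eq:bilinear}
D^2f(y)[w,z]\ge\kappa\,Df(y)[w]\qquad\text{for all }w\in\Ks\text{ and }0\preceq z\preceq y.
\end{equation}

For $w,z\in\Ks$, write $w=\alpha y+w'$ and $z=ay+z'$, where $w'$ and $z'$ are orthogonal to $y$ in the inner product given by $H(y)$. Then $\nu\alpha=-g(y)^\T w$ and $\nu a=-g(y)^\T z$. Proposition~\ref{prop:basic} gives $\nu\alpha^2+\|w'\|_y^2\le\nu^2\alpha^2$, so $\|w'\|_y\le\alpha\sqrt{\nu(\nu-1)}$, and likewise for $z'$. Therefore
\[
w^\T H(y)z\ge\nu\alpha a-\nu(\nu-1)\alpha a=-\Big(1-\frac2\nu\Big)\big(g(y)^\T w\big)\big(g(y)^\T z\big),
\]
which proves \eqref{eq:theta}. If also $z\preceq y$, the same bound for $y-z$ gives $\|z'\|_y\le a_0\sqrt{\nu(\nu-1)}$ with $a_0=\min\{a,1-a\}\le\frac12$. Thus
\[
w^\T H(y)z\ge\nu\alpha\big(a-(\nu-1)a_0\big)\ge-\tfrac12(\nu-2)\,\nu\alpha,
\]
which is \eqref{eq:bilinear} with $\kappa=\nu/2-1$.

Now let $f$ be composite. The inequality \eqref{eq:bilinear} is additive in $f$, so it suffices to prove it for each term. For a hyperbolic term, its left side is nonnegative and its right side is nonpositive. Consider a term $f_0=-\ln h+\mu F$, and scale $h$ so that $h(y)=1$. This time put
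\[
\alpha=Dh(y)[w],\qquad a=Dh(y)[z],\qquad a_0=\min\{a,1-a\},\qquad s=|w|_{y,\Q}.
\]
The vectors $w$, $z$ and $y-z$ lie in $\Ks\subseteq\C$. By Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality for the positive semidefinite form $q$,
\[
|q[w,z]|\le\gamma\sqrt{s\alpha a_0}\le2\sqrt{\beta^3s\alpha a_0}.
\]
The last step uses $4\beta^3-\gamma^2=(\beta-1)^2(4\beta-1)\ge0$. Together with Proposition~\ref{prop:basic}, this gives
\begin{align*}
D^2f_0(y)[w,z]&=\alpha a+q[w,z]+\mu D^2F(y)[w,z]\ge\alpha a-2\sqrt{\beta^3s\alpha a_0},\\
-Df_0(y)[w]&=\alpha-\mu DF(y)[w]\ge\alpha+\mu s.
\end{align*}
Since $2a_0\le a+\frac12$, the AM/GM inequality yields
\[
2\sqrt{\beta^3s\alpha a_0}\le2\alpha a_0+\tfrac12\beta^3s\le\alpha a+\tfrac12(\alpha+\mu s),
\]
and \eqref{eq:bilinear} follows with $\kappa=\frac12$. If $\mu\ge\beta^3/\eps$, we use instead $2\sqrt{\beta^3s\alpha a_0}\le\alpha a+\beta^3s\le\alpha a+\eps\mu s$.
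\end{proof}

The next two examples show that the constants $1-2/\nu$, $\nu/2-1$ and $1/2$ cannot be decreased. In both, $\omega_\eps$ is a smooth probability density supported in $[-\eps,\eps]$.

\begin{example}[general barriers]\label{ex:sharp1}
Let $\Ks=\{(t,x)\in\R^2\mid |x|\le t\}$ and $2<\eta<\nu$. Define
\[
f_0(t,x)=-(\eta-1)\ln(t-|x|)-\ln(t+(\eta-1)|x|)=-\eta\ln t+\phi(x/t).
\]
This function is $C^2$ with a positive definite, locally Lipschitz Hessian, and it satisfies the self-concordance inequality for $x\ne0$. At $y=(1,0)$ its gradient is $(-\eta,0)$ and its Hessian is $\operatorname{diag}(\eta,\eta(\eta-1))$. For $z=(\frac12,\frac12)$ and $w=(\frac12,-\frac12)$,
\[
|z|_y=1,\qquad g(y)^\T w=g(y)^\T z=-\eta/2,\qquad w^\T H(y)z=-\eta(\eta-2)/4.
\]
These values force the constants $1-2/\eta$ and $\eta/2-1$.

To obtain a smooth barrier, replace $\phi$ by $\phi_\eps=\phi+\chi\cdot(\phi*\omega_\eps-\phi)$, where $0\le\chi\le1$ is a smooth cutoff that equals one near $0$ and is supported in $(-\frac12,\frac12)$. Call the resulting function $f_\eps$. As $\eps\to0$, the difference $\phi_\eps-\phi$ tends to zero in $C^2$, and $\phi_\eps'''(x)$ is uniformly within $o(1)$ of an average of values of $\phi'''$ on $[x-\eps,x+\eps]$. Since $D^3f_\eps$ depends affinely on $\phi_\eps'''$, the function $f_\eps$ satisfies the self-concordance inequality with constant $2+o(1)$. Hence $(\nu/\eta)f_\eps$ is a $\nu$-LHSCB for small $\eps$. It remains to let $\eps\to0$ and then $\eta\to\nu$.
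\end{example}

\begin{example}[composite barriers]
On $\Q=\Ks=\R^2_+$, let $h_0$ be the symmetric function that equals $\frac32x_1-x_1^2/(2x_2)$ for $x_1\le x_2$. In the interior it is positive, concave and $C^2$, with a locally Lipschitz Hessian. For $x_1<x_2$ we have $D^3h_0(x)[u,u,u]=-3(u_2/x_2)D^2h_0(x)[u,u]$, so \eqref{eq:compat} holds with $\beta=1$ off the diagonal. That inequality is preserved by diagonal scalings and by averaging. Hence $h_\eps(x)=\int h_0(e^sx_1,x_2)\omega_\eps(s)\,ds$ is smooth and $1$-compatible, and $f=-\ln h_\eps-\ln(x_1x_2)$ is composite.

Take $y=(1,1)$, $z=(1,0)$ and $w=(0,1)$. As $\eps\to0$, we have $w^\T H(y)z\to-\frac34$ and $g(y)^\T w\to-\frac32$. So no $\kappa<\frac12$ works for all composite barriers.
\end{example}

Theorem~\ref{thm:main} suggests the following certification scheme.

\begin{definition}[two-sided certificates]\label{def:T}
An LHSCB has \emph{defect at most $\kappa$}, where $\kappa\ge0$, if \eqref{eq:kappa} holds for all $y\in\Ksc$ and $z\in\Ks$. Given such a $\kappa$, a vector $y\in\Ksc$ is a \emph{T-certificate} of $b$ if for some $t>0$,
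\begin{equation}\label{eq:T}
\kappa t\,y\preceq H(y)^{-1}b\preceq(1+\kappa)t\,y .
\end{equation}
\end{definition}

For $\kappa=0$ these are exactly the H-certificates. Replacing $y$ by $y/t$ makes $t=1$, so the scalar need not be stored. For a composite barrier the test is then
\[
\tfrac12y\preceq H(y)^{-1}b\preceq\tfrac32y .
\]

\begin{theorem}\label{thm:cert}
Let $f$ have defect at most $\kappa$. Every vector that has a T-certificate belongs to $\K$. Conversely, the T-certificates of any $b\in\K^\circ$ form a full-dimensional cone, which contains every $y\in\Ksc$ with
\begin{equation}\label{eq:suff}
|H(y)^{-1}b-y|_y\le\frac1{1+2\kappa}.
\end{equation}
The right side can be taken to be $1/(\nu-1)$ for every LHSCB, and $1/2$ for every composite barrier.
\end{theorem}

\begin{proof}
If \eqref{eq:T} holds, then $z=t^{-1}H(y)^{-1}b-\kappa y$ satisfies $0\preceq z\preceq y$, and
\[
b/t=\big(H(y)z-\kappa|z|_y\,g(y)\big)-\kappa(1-|z|_y)\,g(y)\in\K .
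\]
Condition \eqref{eq:suff} is \eqref{eq:T} with $t=2/(1+2\kappa)$. Its left side is continuous in $y$ and vanishes at the point $y_b$ defined by $-g(y_b)=b$, so it holds near $y_b$. Finally, the set of T-certificates is invariant under positive scaling because $H(sy)=s^{-2}H(y)$.
\end{proof}

Since $|\cdot|_y\le\|\cdot\|_y$, the numbers $1/(\nu-1)$ and $1/2$ are also valid Dikin radii, in place of $1/(2(\nu+1))$ in \cite[Thm.~4.2]{LPV}. For composite barriers, no B-certificate is lost by passing to the new scheme.

\begin{lemma}\label{lem:compare}
Every B-certificate of a vector $b\ne0$ passes the Dikin test. If $\kappa\le1$, it is also a T-certificate.
\end{lemma}

\begin{proof}
Let $b=B(y)z$ with $z\in\Ks\setminus\{0\}$, and put $\tau=-g(y)^\T z>0$. Then $H(y)^{-1}b=z+\tau y$ and $\|z\|_y\le\tau$, which is the first claim. It follows that $\tau y\preceq H(y)^{-1}b\preceq2\tau y$, so for $\kappa\le 1$ condition \eqref{eq:T} holds with $t=2\tau/(1+\kappa)$.
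\end{proof}

\section{Primal reconstruction for linear images of cones}\label{sec:recon}

Let $\K_A=\{Ax\mid x\in\K\}$, where $A$ has full row rank and the range of $A^\T$ meets $\Ksc$. Then $\K_A$ is proper, and $f_A(y)=f(A^\T y)$ is an LHSCB for $\K_A^*=\{y\mid A^\T y\in\Ks\}$. The formula of \cite[Thm.~3.2]{LPV} for a preimage of $b$ applies to T-certificates without change.

\begin{theorem}\label{thm:recon}
If $f$ has defect at most $\kappa$, then so does $f_A$. If $y$ is a T-certificate of $b$ with respect to $f_A$ and this $\kappa$, then
\[
x=H(A^\T y)A^\T\big(AH(A^\T y)A^\T\big)^{-1}b
\]
satisfies $Ax=b$ and $x\in\K$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:bilinear} for $f_A$ at $(y,w,z)$ is the same inequality for $f$ at $(A^\T y,A^\T w,A^\T z)$. The identity $Ax=b$ is clear. The Hessian of $f_A$ is $H_A(y)=AH(A^\T y)A^\T$, so $H(A^\T y)^{-1}x=A^\T H_A(y)^{-1}b$. Applying $A^\T$ to \eqref{eq:T} shows that $A^\T y$ is a T-certificate of $x$, and Theorem~\ref{thm:cert} gives $x\in\K$.
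\end{proof}

\section{Certificates beyond the Dikin ellipsoid}\label{sec:radius}

Because \eqref{eq:suff} is measured in the order norm, T-certificates can lie far outside the region accepted by the Dikin test. This already happens for a single power cone.

\begin{example}\label{ex:compare}
Let $r$ be even and $\Ks=\{(v,\zeta)\in\R^r_+\times\R\mid|\zeta|\le\prod_iv_i^{1/r}\}$, with the composite barrier \eqref{eq:power} below. Here $\nu=r+1$. Let $b=-g(1,\dots,1,0)$, and let $y=(v,0)$, where half of the $v_i$ equal $1+\eps$ and half equal $1-\eps$.

The barrier is even in $\zeta$ and equals $-(\nu/r)\sum_i\ln v_i$ at $\zeta=0$. Thus $H(y)^{-1}b=(v_1^2,\dots,v_r^2,0)$ and $y^\T b=\nu$. Consequently
\[
B(y)^{-1}b=H(y)^{-1}b-\frac{\nu}{\nu+1}\,y,\qquad
\min_{t>0}\|t^{-1}H(y)^{-1}b-y\|_y^2=\frac{\nu\eps^2}{1+\eps^2}.
\]
So $y$ is a B-certificate exactly when $\eps\le1/(\nu+1)$, and it passes the Dikin test exactly when $\eps\le(\nu-1)^{-1/2}$. It is a T-certificate with $\kappa=\frac12$ exactly when $\eps\le\frac12$.
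\end{example}

The example shows that neither earlier test can guarantee a radius of order larger than $\nu^{-1/2}$ around $y_b$. T-certificates guarantee a larger one for every composite barrier and every $b$.

\begin{theorem}\label{thm:radius}
Let $f$ be composite, with all compatibility constants at most $\beta$, where $\beta\ge1$. Let $b\in\K^\circ$ and $-g(y_b)=b$. Every $y\in\Ksc$ with
\[
|y_b-y|_y\le\min\Big\{\frac1{108\beta^2},\ \frac1{13\beta\nu^{1/4}}\Big\}
\]
is a T-certificate of $b$ with $\kappa=\frac12$.
\end{theorem}

\begin{proof}
Put $L=54\beta^2$. We first show that for all $y\in\Ksc$ and all $u,v$,
\begin{equation}\label{eq:third}
|D^3f(y)[u,v,v]|\le L\,|u|_y\,D^2f(y)[v,v].
\end{equation}
It suffices to treat each term, and Proposition~\ref{prop:basic} covers the hyperbolic ones. Consider $f_0=-\ln h+\mu F$ with $h(y)=1$, and use the notation of Lemma~\ref{lem:key}. With $e=Dh(y)[u]$,
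\[
P(u):=D^3(-\ln h)(y)[u,u,u]=-2e^3-3e\,q[u,u]-D^3h(y)[u,u,u].
\]
If $|u|_{y,\C}\le1$, the lemma applied to $z=(y+u)/2$ gives $|e|\le1$ and $q[u,u]\le2\gamma(1-|e|)$. By \eqref{eq:compat},
\[
|P(u)|\le2|e|^3+6\gamma(|e|+\beta)(1-|e|)\le2e^2+6\beta\gamma(1-e^2)\le6\beta\gamma .
\]
The identity $6D^3(-\ln h)(y)[u,v,v]=P(v+u)-P(v-u)-2P(u)$, together with scaling of $u$ and $v$, now yields
\[
|D^3(-\ln h)(y)[u,v,v]|\le18\beta\gamma\,|u|_{y,\C}\,|v|_{y,\C}^2 .
\]
Both $|v|_{y,\C}^2$ and $\mu D^2F(y)[v,v]$ are at most $D^2f_0(y)[v,v]$, and $|u|_{y,\Q}\le|u|_{y,\C}\le|u|_y$. Adding the bound on $\mu D^3F$ from Proposition~\ref{prop:basic} proves \eqref{eq:third}, because $18\beta\gamma+2\le L$.

Next, let $|u|_y\le1$. Apply \eqref{eq:bilinear} with $\kappa=\frac12$, $w=y\pm u$ and $z=(y\mp u)/2$, and add the two inequalities. The result is $\nu-\|u\|_y^2\ge-\nu$. Hence, for every $u$,
\begin{equation}\label{eq:round}
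\|u\|_y\le\sqrt{2\nu}\,|u|_y .
\end{equation}

Finally, put $u=y_b-y$ and $\eps=|u|_y$, so that $L\eps\le\frac12$. Integrating \eqref{eq:third} with the help of \eqref{eq:move} shows that for $0\le s\le1$, the eigenvalues of $H(y)^{-1}H(y+su)$ lie between $(1-s\eps)^L$ and $(1-s\eps)^{-L}$. In particular, they are within $2Ls\eps$ of $1$. Since
\[
H(y)^{-1}b-y=-u-\int_0^1\big(H(y)^{-1}H(y+su)-I\big)u\,ds,
\]
we obtain from \eqref{eq:round} that
\[
|H(y)^{-1}b-y|_y\le\eps+L\eps\|u\|_y\le\eps+L\sqrt{2\nu}\,\eps^2\le\frac1{108}+\frac{54\sqrt2}{169}<\frac12 .
\]
Theorem~\ref{thm:cert} completes the proof.
\end{proof}

Every T-certificate satisfies $H(y)^{-1}b\in\Ks$, so for hyperbolic barriers the theorem also describes the cones of H-certificates. Even for those, the exponent $1/4$ cannot be improved.

\begin{example}
Let $N>9$ be an integer and $\delta=N^{-1/2}$. Consider the barrier
\[
f(t,x,s)=-N\ln\big((t+\delta s)^2-x^2\big)-2N\ln(t-\delta s)-\ln(t^2-s^2)
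\]
for the polyhedral cone $\Ks=\{(t,x,s)\mid |x|\le t+\delta s,\ |s|\le t\}$. It has $\nu=4N+2$. Take $y=(1,0,0)$ and $y_b=(1,\eps,0)$ with $0<\eps<1$. Then $|y_b-y|_y=\eps$ and $H(y)=\operatorname{diag}(\nu,2N,6)$. The $t$-coordinate of $H(y)^{-1}b$ is at most $1/(1-\eps^2)$, and its $s$-coordinate is $\sqrt N\eps^2/(3(1-\eps^2))$. Thus $H(y)^{-1}b\notin\Ks$ as soon as $\eps>\sqrt3\,N^{-1/4}$.
\end{example}

\section{A lower bound for general cones}\label{sec:lower}

Example~\ref{ex:sharp1} uses a poor barrier on a simple cone, and one might hope that a good choice of barrier always makes the defect small. This is false for barriers with a moderate parameter.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge0$, $c=1+2\kappa$ and $n=\lceil9c\ln(18c)\rceil$. For every integer $j\ge1$ there is a proper cone of dimension $m=j(n+1)+1$ on which every LHSCB with defect at most $\kappa$ has $\nu\ge2^j$.
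\end{theorem}

\begin{proof}
Call a $C^1$ function $\psi$ on the interior of a proper cone $\cP$ \emph{admissible} if for all $y\in\cP^\circ$, $w\in\cP\setminus\{0\}$ and $|u|_y<1$,
\begin{equation}\label{eq:adm}
-D\psi(y)[w]\ge|w|_y,\qquad
(1-|u|_y)^c\le\frac{D\psi(y+u)[w]}{D\psi(y)[w]}\le(1-|u|_y)^{-c}.
\end{equation}
Say that $\psi$ has \emph{degree} $\nu$ if $-D\psi(y)[y]=\nu$ for all $y$. The degree of an admissible function is at least $|y|_y=1$.

A $\nu$-LHSCB with defect at most $\kappa$ is admissible of degree $\nu$. The first condition is contained in Proposition~\ref{prop:basic}. For the second, \eqref{eq:bilinear} with $z=\frac12(y\pm u/|u|_y)$ gives $|w^\T H(y)u|\le-c\,|u|_y\,g(y)^\T w$, which we integrate along $[y,y+u]$ using \eqref{eq:move}.

For each proper cone $\cP$ we construct a proper cone $\hP$ of dimension $\dim\cP+n+1$ with the following property: an admissible function of degree $\nu$ on $\hP$ yields one of degree at most $\nu/2$ on $\cP$. Starting from $\R_+$ and repeating the construction $j$ times then proves the theorem.

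\smallskip\noindent\emph{Step 1: a self-similar cone.}
Put $r=2/(9c)$ and $\rho=(r/4)^{1/n}$. Since $n=\lceil(2/r)\ln(4/r)\rceil$,
\begin{equation}\label{eq:rho}
r/3\le\ln(1/\rho)\le r/2,\qquad\text{and so}\qquad t_*:=\frac1{1-\rho}\ge\frac2r .
\end{equation}
Define functions on $\R$ by $\phi_0=0$ and
\[
\phi_{l+1}(\xi)=|\xi|+\frac r4\,\phi_l\Big(\frac{|\xi|-1}r\Big).
\]
If $\phi_l$ is convex and $\frac43$-Lipschitz, then $s\mapsto s+\frac r4\phi_l((s-1)/r)$ is convex with slopes in $[\frac23,\frac43]$. Hence $\phi_{l+1}$ is also convex and $\frac43$-Lipschitz. The sequence is nondecreasing in $l$, and $\phi_{l+1}(0)\le\frac r4\phi_l(0)+\frac13$. It therefore converges to an even, convex, $\frac43$-Lipschitz function $\phi$ with $(1-\rho^n)\phi(0)\le\frac13$ and
\begin{equation}\label{eq:self}
\phi(\sigma+r\xi)=1+\sigma r\xi+\rho^n\phi(\xi)\qquad(\sigma=\pm1,\ |\xi|\le1/r).
\end{equation}

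Let $\Phi(x)=\sum_{i=1}^n\rho^{i-1}\phi(x_i)$, fix $e\in\cP^\circ$, and set
\[
\hP=\big\{(\tau,x,t)\ \big|\ \|x\|_\infty\le\tau/r,\quad t-\tau\Phi(x/\tau)e\in\cP\big\},
\]
where $\tau\Phi(x/\tau)$ is read as $0$ when $\tau=0$. This is a proper cone. For $\sigma=\pm1$, define the invertible linear map
\[
S_\sigma(\tau,x,t)=\big(\tau,\ (\sigma\tau+rx_n,x_1,\dots,x_{n-1}),\ (\tau+\sigma rx_n)e+\rho t\big).
\]
By \eqref{eq:self}, on $\hP$ this map multiplies the slack $t-\tau\Phi(x/\tau)e$ by $\rho$. Also $|\sigma\tau+rx_n|\le2\tau$ there, and $2<1/r$. Thus $S_\sigma\hP\subseteq\hP$.

Let $y_0=(1,0,t_*e)$ and $u_0=(0,\mathbf e_1,0)$, where $\mathbf e_1$ is the first unit vector. Then $S_\sigma y_0=y_0+\sigma u_0$. We have $\Phi(0)\le t_*/3$, so $y_0$ is an interior point. Moreover $\Phi(\pm\mathbf e_1/r)\le t_*/3+4/(3r)\le t_*$ by \eqref{eq:rho}, so $|u_0|_{y_0}\le r$.

\smallskip\noindent\emph{Step 2: a path of slow growth.}
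Let $\psi$ be admissible of degree $\nu$ on $\hP$. Suppose $|u|_y\le r$, and put $v=u/r$. Write $v=\frac12(y+v)-\frac12(y-v)$ and apply \eqref{eq:adm} with $w=y\pm v$. For $0\le s\le r$ we have $cs\le\frac12$, and so
\[
|D\psi(y+sv)[v]-D\psi(y-sv)[v]|\le\nu\big((1-s)^{-c}-(1-s)^c\big)\le3c\nu s.
\]
Integration gives $\psi(y+u)+\psi(y-u)-2\psi(y)\le\frac32c\nu r^2=\nu r/3$. By \eqref{eq:rho}, some sign $\sigma$ satisfies
\begin{equation}\label{eq:step}
\psi(y+\sigma u)\le\psi(y)+\tfrac\nu2\ln(1/\rho).
\end{equation}

Starting from $M_0=I$, we define $M_{k+1}=M_kS_{\sigma_k}$ and $y_k=M_ky_0$, choosing the signs one at a time. Since $M_k\hP\subseteq\hP$, we have $|M_ku_0|_{y_k}\le r$. Also $y_{k+1}=y_k+\sigma_kM_ku_0$. By \eqref{eq:step}, the signs can be chosen so that
\[
\psi(y_k)\le\psi(y_0)+\tfrac\nu2T_k,\qquad T_k=k\ln(1/\rho).
\]

\smallskip\noindent\emph{Step 3: restriction to a fiber.}
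Both maps $S_\sigma$ send the compact set $X=\{(1,x,\Phi(x)e)\mid\|x\|_\infty\le2\}$ into itself. The sets $M_kX$ are therefore nested, and they have a common point $\bar y$. Define $\chi(t)=\psi(\bar y+(0,0,t))$ for $t\in\cP^\circ$.

The order norm of $(0,0,u)$ at $\bar y+(0,0,t)$ equals $|u|_{t,\cP}$, so $\chi$ is admissible on $\cP$. Since $-D\psi$ is nonnegative on $\hP$ and $\psi$ has degree $\nu$, we also have
\begin{equation}\label{eq:upper}
-D\chi(t)[w]\le\nu|w|_{t,\cP}\qquad(w\in\cP).
\end{equation}

The set $X+(0,0,e)$ is a compact subset of the interior of $\hP$, so it lies in $\lambda y_0+\hP$ for some $\lambda>0$. Applying $M_k$ gives $\bar y+(0,0,\rho^ke)\in\lambda y_k+\hP$. As $\psi$ decreases along directions in $\hP$,
\begin{equation}\label{eq:growth}
\chi(\rho^ke)\le\psi(y_k)-\nu\ln\lambda\le\tfrac\nu2T_k+O(1).
\end{equation}

\smallskip\noindent\emph{Step 4: averaging over scales.}
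For $k\ge1$ let
\[
\chi_k(t)=\frac1{T_k}\int_0^{T_k}\big[\chi(\exp(-s)t)-\chi(\exp(-s)e)\big]\,ds .
\]
Conditions \eqref{eq:adm} and \eqref{eq:upper} are invariant under rescaling the argument, and they are linear inequalities in the gradient. Hence every $\chi_k$ satisfies them. They make the gradients locally bounded and equicontinuous, and $\chi_k(e)=0$. So a subsequence converges locally in $C^1$ to an admissible function $\chi_\infty$.

We have $-D\chi_k(t)[t]=(\chi(\rho^kt)-\chi(t))/T_k$. For fixed $t$, the difference $\chi(\rho^kt)-\chi(\rho^ke)$ is bounded in $k$, by the same local bound on the gradients. Therefore $-D\chi_\infty(t)[t]$ does not depend on $t$, and by \eqref{eq:growth} it is at most $\nu/2$.
\end{proof}

For fixed $\kappa$, the bound is exponential in the dimension. Alternatively, fix $d\ge1$, let $\kappa\to\infty$, and take $j=\lceil2d\log_2n\rceil$. Then $m=\Theta(\kappa\ln^2\kappa)$, and eventually $2^j>m^d$. On these cones every LHSCB with $\nu\le m^d$ has defect $\Omega(m/\ln^2m)$. On the other hand, Theorem~\ref{thm:main} gives defect $O(m)$ for the universal barrier of \cite{NN}, whose parameter is $O(m)$. The two bounds agree up to the logarithmic factor.

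\section{Application to polynomial and entropy optimization}\label{sec:app}

It remains to check that the barriers used in practice are composite.

\begin{proposition}\label{prop:examples}
The following barriers have the form \eqref{eq:elem} with $\beta=\mu=1$.
\begin{enumerate}
\item For the relative entropy cone, which is the exponential cone when $N=1$,
\[
-\ln\Big(t-\sum_{i=1}^Nv_i\ln(v_i/w_i)\Big)-\sum_{i=1}^N\ln(v_iw_i).
\]
\item For the power cone $\{(v,\zeta)\in\R^r_+\times\R\mid|\zeta|\le v^\lambda\}$, where $\lambda_i>0$, $\sum_i\lambda_i=1$ and $v^\lambda=\prod_iv_i^{\lambda_i}$, the barrier of \cite{RX},
\begin{equation}\label{eq:power}
-\ln(v^{2\lambda}-\zeta^2)-\sum_{i=1}^r(1-\lambda_i)\ln v_i .
\end{equation}
\item For the quantum relative entropy cone, the barrier of \cite{FS},
\[
-\ln\big(t-\operatorname{tr}(X\ln X-X\ln Y)\big)-\ln\det X-\ln\det Y.
\]
\end{enumerate}
\end{proposition}

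\begin{proof}
1. This computation is standard. Along the direction $(\dot v,\dot w)=(av,a'w)$, the second and third derivatives of $v\ln(w/v)$ are $-v(a'-a)^2$ and $v(a'-a)^2(2a'+a)$. So \eqref{eq:compat} holds with $\beta=1$. It is preserved by sums and by adding linear functions.

2. Take $\Q=\R^r_+\times\R$, $p=\prod_iv_i$ and $h=v^\lambda-\zeta^2/v^\lambda$. Then $-\ln h-\ln p$ is \eqref{eq:power}. By diagonal scaling, it suffices to check \eqref{eq:compat} at $v=(1,\dots,1)$, along a direction $(u,\dot\zeta)$ with $\|u\|_\infty\le1$.

Let $a$, $s$ and $k$ be the mean, variance and third central moment of the numbers $u_i$ under the weights $\lambda_i$. The first three derivatives of $v^\lambda$ are $a$, $-s$ and $2k+3as$. With $e=\dot\zeta-a\zeta$, the derivatives of $h$ are
\[
h''=-s(1+\zeta^2)-2e^2\le0,\qquad h'''=(2k+3as)(1+\zeta^2)-6es\zeta+6ae^2 .
\]
Putting $d=1-a\ge0$, we get
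\[
-3h''-h'''=(3sd-2k)(1+\zeta^2)+6es\zeta+6de^2 .
\]
If $d=0$, then every $u_i$ equals $1$ and this expression vanishes. If $d>0$, expanding $\sum_i\lambda_i(1-u_i)(u_i-a+s/d)^2\ge0$ gives $k\le sd-s^2/d$. Then $3sd-2k\ge2s^2/d$, and
\[
-3h''-h'''\ge\frac2d\big((s\zeta)^2+3(s\zeta)(de)+3(de)^2\big)\ge0.
\]
Reversing the direction gives $|h'''|\le-3h''$, as required.

3. The polynomial $\det X\det Y$ is hyperbolic. The negative of the quantum relative entropy is $1$-compatible with the product of the two positive semidefinite cones; see \cite[Sec.~3]{FS} and \cite[Thm.~4.5 and Lemma~2.5]{HSF}.
\end{proof}

A cone of SONC polynomials with fixed support has the form $\K_A$, where $\Ks$ is a product of half-lines and of one power cone for each circuit \cite[Sec.~7.2]{LPV}. The barrier of the dual relative entropy cone used for SAGE functions in \cite[Sec.~7.3]{LPV} is a sum of exponential cone barriers composed with linear maps. By Proposition~\ref{prop:examples}, the resulting barriers $f_A$ are composite with $\beta=1$.

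In both cases, therefore, any interior point $y$ of the dual cone with $\frac12y\preceq H_A(y)^{-1}b\preceq\frac32y$ proves that the function with coefficient vector $b$ is nonnegative. The constants do not depend on the number of variables, the degree, or the number of circuits. Theorem~\ref{thm:recon} turns such a $y$ into an explicit decomposition.

\section{Discussion}

The defect places the schemes of \cite{LPV} on one scale. It is $0$ for hyperbolic barriers, at most $1/2$ for composite barriers, and at most $\nu/2-1$ in general, and the last two bounds are sharp. For composite barriers it can be lowered to any $\eps\in(0,\frac12)$ by increasing the weights $\mu$, which multiplies the parameter by at most $1/\eps$.

Condition \eqref{eq:suff} with $\kappa=\frac12$ covers only half of the Dikin radius, so T-certificates supplement the Dikin test and do not subsume it. The two tests use the same vector $H(y)^{-1}b$ and can be run together.

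Two questions remain open. We do not know whether every proper cone has an LHSCB with defect bounded by an absolute constant when the parameter is unrestricted; by Theorem~\ref{thm:lower}, such a parameter would sometimes have to be exponential in the dimension. We also do not know whether the barriers of \cite{FS} for matrix-valued constraints have bounded defect.

\begin{thebibliography}{99}

\bibitem{CKV} C.~Coey, L.~Kapelevich, and J.~P. Vielma, \emph{Performance enhancements for a generic conic interior point algorithm}, Math. Program. Comput., 15 (2023).

\bibitem{DTV} J.~Dahl, L.~Tun\c{c}el, and L.~Vandenberghe, \emph{New complexity bounds for primal--dual interior-point algorithms in conic optimization}, arXiv:2509.10263.

\bibitem{DP} M.~M. Davis and D.~Papp, \emph{Dual certificates and efficient rational sum-of-squares decompositions for polynomial optimization over compact sets}, SIAM J. Optim., 32 (2022).

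\bibitem{FS} H.~Fawzi and J.~Saunderson, \emph{Optimal self-concordant barriers for quantum relative entropies}, SIAM J. Optim., 33 (2023); arXiv:2205.04581.

\bibitem{Gul} O.~G\"uler, \emph{Hyperbolic polynomials and interior point methods for convex programming}, Math. Oper. Res., 22 (1997).

\bibitem{HSF} K.~He, J.~Saunderson, and H.~Fawzi, \emph{Operator convexity along lines, self-concordance, and sandwiched R\'enyi entropies}, arXiv:2502.05627.

\bibitem{Hil} R.~Hildebrand, \emph{Projectively self-concordant barriers}, arXiv:1909.01883.

\bibitem{LPV} J.~Lee, D.~Papp, and A.~Varga, \emph{Dual certificates of primal cone membership}, arXiv:2506.12256.

\bibitem{Mad} A.~Madry, \emph{Navigating central path with electrical flows: from flows to matchings, and back}, in Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013.

\bibitem{Nes} Yu.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.

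\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{NN98} Yu.~Nesterov and A.~Nemirovski, \emph{Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods}, Math. Oper. Res., 23 (1998).

\bibitem{NT} Yu.~Nesterov and L.~Tun\c{c}el, \emph{Local superlinear convergence of polynomial-time interior-point methods for hyperbolic cone optimization problems}, arXiv:1412.1857.

\bibitem{RX} S.~Roy and L.~Xiao, \emph{On self-concordant barriers for generalized power cones}, Optim. Lett., 16 (2022).

\end{thebibliography}

\end{document}
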